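# One Model for All Records: Computational Differential Privacy on Independent Data with Superpolynomial Security

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mironov, Pandey, Reingold and Vadhan showed that computational differential privacy has an information-theoretic model for each pair of adjacent databases, and asked whether one model can serve for all pairs. We prove a global statement of this kind for independent records, with privacy measured by relative entropy.

Suppose that a mechanism is $\epsilon$-private against circuits of size $2^{\kappa^c}$, for some constant $c>0$, and is run on $n=\mathrm{poly}(\kappa)$ independent records of at most $\kappa^{c/4}$ bits each. Then the pair (database, output) is indistinguishable from a single model in which *every* record leaks at most $\epsilon^2\,\mathrm{polylog}\,\kappa+\mathrm{negl}(\kappa)$ nats to an unbounded observer who knows all the other records. Moreover, the max-information bound of differential privacy holds for all efficient tests, up to a polylogarithmic factor. For records of polylogarithmic length, quasi-polynomial security suffices if the polylogarithmic losses are replaced by $\kappa^\gamma$, for any constant $\gamma>0$.

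Both results follow from an unconditional computational version of Han's inequality. Our models may change the distribution of the database, so they are not simulators in the sense of SIM-CDP.

## 1 Introduction

A curator who offers differential privacy [2] makes a promise about one record at a time. Many of its uses, however, depend on what that promise implies for the whole database. On $n$ independent records, an $\epsilon$-differentially private mechanism reveals only about $\epsilon^2n$ bits, both on average [3] and with high probability [4, 5]. This limits how well the output can identify the database. It also gives valid significance levels for arbitrary statistical tests chosen after seeing the output.

It is much less clear what the promise implies when it holds only against bounded adversaries. Mironov et al. [1] defined an indistinguishability-based notion, IND-CDP, and a simulation-based one, SIM-CDP. By extending the Dense Model Theorem of Reingold et al. [6], they showed that IND-CDP with $\epsilon=O(\log\kappa)$ gives a private model for each adjacent pair separately. They left open whether the quantifiers can be exchanged (see also [7, Open Problem 10.8]).

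For certain tasks with low-dimensional outputs, computational privacy can be converted into statistical privacy [8, 9]. In general it cannot. Under strong cryptographic assumptions, Ghazi et al. [10] separate the two with a task whose utility requirement applies to a sparse set of databases. They also point out that packing bounds involving superpolynomially many databases need not apply to computational privacy at all. The direct route from one record to $n$ records is group privacy, which multiplies the additive error by about $e^{\epsilon n}$ and so says nothing about large databases.

**From one record to all records.** We show that the quantifiers can be exchanged when records are compared with a product distribution and leakage is measured by relative entropy, as in mutual-information privacy [14].

Our main result, Theorem 2, concerns an arbitrary random database with an arbitrary output attached. Suppose that for each $i$, no circuit of suitable superpolynomial size predicts record $i$ from everything else with a logarithmic gain above $d_i$. Then there is *one* indistinguishable model in which, for *every* $i$, even unbounded predictors gain at most about $\Lambda d_i$. For sufficiently short records, the loss $\Lambda$ is polylogarithmic against subexponential circuits and an arbitrarily small polynomial against quasi-polynomial circuits.

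For a single record, this is the characterization of pseudoentropy by Vadhan and Zheng [12], generalized by Hu and Vadhan [13]. Those reductions have cost polynomial in the size of the alphabet, which for a whole database is exponential in $n$. Summing our bound over $i$ gives a computational form of Han's inequality [11].

From it we derive a dense model theorem, Theorem 3, in which the density of the model can be far smaller than the error in the hypothesis. Under the same security assumptions, the max-information bounds of [4, 5] then extend to IND-CDP for all efficient tests, with loss $\Lambda$ (Section 4). For $\epsilon\le1$, randomized response shows that leakage of order $\epsilon^2$ per record is unavoidable.

$$
\begin{array}{ccccc}
\text{IND-CDP} & \xrightarrow{\text{Theorem 4}} & \text{local pseudodensity} & \xrightarrow{\text{Theorem 3}} & \text{globally dense model}\\
&& \big\downarrow{\scriptstyle\text{ Lemma 6}} &&\\
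&& \text{each record unpredictable} & \underset{\text{Theorem 1}}{\overset{\text{Theorem 2}}{\rightleftarrows}} & \text{one model for all records}
\end{array}
$$

**Fig. 1.** Relations for independent records. Theorems 2 and 3 need superpolynomial security and lose a factor $\Lambda$.

The obvious proof resamples the records one after another, choosing each so that a given test will still pass at the end. Each choice has to evaluate all later choices, so the cost is exponential in $n$. We use instead a potential function that looks $T$ steps ahead, and show that one layer of sampling *doubles* its horizon. The loss in a doubling is itself an instance of the inequality being proved. Thus knowing the inequality for blocks of $N$ records, however expensive its proof, gives a cheap way to process such a block. Composing $K$ blocks proves it for $KN$ records.

The doubling step is a form of policy iteration [15] for control with relative-entropy costs [16]. Its loss is bounded by an exponential form of the second law of thermodynamics, in the spirit of Jarzynski's identity [17].

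**Models vs simulators.** Our model for all records keeps the distribution of the output and resamples the database. A SIM-CDP simulator keeps the database, resamples the output, and has a worst-case privacy guarantee. We do not construct one, and our results are consistent with [10]. We also need more than polynomial security. Finally, the loss $\Lambda$ makes our bounds trivial for one-bit records with constant $\epsilon$. They are informative when $\Lambda\epsilon^2$ is below the entropy of a record.

## 2 Definitions

**Databases and outputs.** A database is a tuple $D\in\Sigma^n$, where $|\Sigma|=q\ge2$ and $n\ge2$. Outputs lie in a finite set $\mathcal R$, and $\Omega=\Sigma^n\times\mathcal R$. We fix a product distribution $\mu=\mu_1\times\dots\times\mu_n$ on databases.

The integer $m\ge n$ bounds description lengths. Points of $\Omega$ are $m$-bit strings with one field per record, and all probabilities $\mu(D)$ are positive rationals with a common denominator at most $2^m$.

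**Circuits.** Circuits are non-uniform, and negations are free. Real outputs are written in fixed point. We write $\|g\|=\max_x|g(x)|$, and $X(G)$ for the probability that a predicate $G$ accepts $X$.

Two databases are *adjacent* if they differ in one position. A replacement is two steps under the insertion and deletion convention of [1], so for $\epsilon=O(\log\kappa)$ that convention only costs a factor of two in $\epsilon$.

**Definition 1 (IND-CDP against size $S$).** *An ensemble $f_\kappa\colon\Sigma^n\to\mathcal R$ is $\epsilon$-IND-CDP against size $S(\kappa)$ if there is a negligible $\delta$ such that, for all large $\kappa$, all adjacent $D,D'$ and all predicates $A$ of size $S(\kappa)$,*
$$\Pr[A(f_\kappa(D))=1]\le e^\epsilon\Pr[A(f_\kappa(D'))=1]+\delta(\kappa).$$

As in [1, 6], $X$ is *$e^k$-dense* in $Y$ if $\Pr[X=x]\le e^k\Pr[Y=x]$ for all $x$. It is *$(e^\epsilon,\delta)$-pseudodense* in $Y$ for size $S$ if $X(A)\le e^\epsilon Y(A)+\delta$ for all predicates of size $S$. It is *$\eta$-indistinguishable* from $Y$ for size $S$ if $|X(A)-Y(A)|\le\eta$ for all such predicates.

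**Resampling.** For $J\subseteq[n]$, the *$J$-fiber* of $x\in\Omega$ consists of the points that agree with $x$ outside the records in $J$. Let $X^J$ be $X$ with these records redrawn independently from $\mu$. Let $P_Jg(x)$ be the $\mu$-average of $g$ over the fiber, and put
$$L_Jg=\ln P_Je^{g}.$$
We abbreviate $\{i\}$ to $i$. The operator $L_J$ is monotone and commutes with adding constants. It also satisfies $L_IL_J=L_{I\cup J}$ and $g\le L_Jg+m$.

**Definition 2 (leakage).** *The leakage of the records $J$ in a distribution $M$ on $\Omega$ is $\Delta_J(M)=\mathrm{KL}(M\,\|\,M^J)$, in nats.*

Thus $\Delta_i(M)$ is the expected divergence from $\mu_i$ of the posterior of record $i$, given the output and all other records. It bounds the conditional mutual information between that record and the output.

The function $\Delta_J$ is convex and continuous, with values in $[0,m]$. We use two standard facts [19, Chapter 4], the variational inequality and Han's inequality for relative entropy:
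$$\mathbb E[g-L_Jg](M)\le\Delta_J(M)\quad\text{for every }g,\tag{1}$$
$$\Delta_J(M)\le\sum_{i\in J}\Delta_i(M).\tag{2}$$
Restricting (1) to efficient $g$ gives the computational counterpart of leakage.

**Definition 3 (unpredictability).** *Record $i$ is $(S,d)$-unpredictable in $X$ if $\mathbb E[g-L_ig](X)\le d$ for every $g\colon\Omega\to\mathbb R$ computed by a circuit of size $S$.*

**Definition 4 (local pseudodensity).** *$X$ is locally $(e^\epsilon,\delta)$-pseudodense for size $S$ if, for every $i$, the distributions $X$ and $X^i$ are $(e^\epsilon,\delta)$-pseudodense in each other for size $S$.*

## 3 Relations between local and global guarantees

We first note that a model with small leakage implies unpredictability (Section 3.1). Section 3.2 proves the converse, with one model for all records. Section 3.3 derives the dense model theorem. Throughout, $X$ is an arbitrary distribution on $\Omega$. It need not be efficiently samplable.

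### 3.1 Models imply unpredictability

**Theorem 1.** *Let $0<\eta\le1/2$. If $X$ is $\eta$-indistinguishable from $M$ for a suitable size $\mathrm{poly}(S,q,m,1/\eta)$, then record $i$ is $(S,d)$-unpredictable in $X$ with $d=\Delta_i(M)+\eta(m+3+\ln(1/\eta))$.*

*Proof.* Given $g$ of size $S$, put
$$\hat g=\ln\left(e^{g-L_ig}+\eta\right).\tag{3}$$
Then $g-L_ig\le\hat g$, $\ L_i\hat g\le\eta$, and $\ln\eta\le\hat g\le m$. From the $q$ values of $g$ on an $i$-fiber, a circuit of the stated size computes $\hat g$ to within $\eta$, with values in the same range. Applying indistinguishability to the level sets of this approximation gives
$$\mathbb E\hat g(X)\le\mathbb E\hat g(M)+2\eta+\eta(m+\ln(1/\eta)).$$
By (1), $\mathbb E\hat g(M)\le\Delta_i(M)+\eta$. □

### 3.2 Potentials and unpredictability ⇒ one model

For an integer $K\ge2$ and an error $0<\eta\le1/2$, set
$$T=\frac m\eta,\qquad h=\left\lceil\frac{\log n}{\log K}\right\rceil,\qquad \ell=\lceil(h+3)\log_2T\rceil,\qquad\Lambda=(\ell+1)^{h+1}.\tag{4}$$
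The parameter $K$ trades circuit size against the loss $\Lambda$.

**Theorem 2 (computational Han inequality).** *For every $s\ge m$ there is*
$$S=s\cdot(2^\ell q)^{O((hK\ell)^2)}$$
*with the following property. If each record $i$ is $(S,d_i)$-unpredictable in $X$, then there is a distribution $M$ on $\Omega$ such that:*

1. *$M$ and $X$ have the same marginal on $\mathcal R$;*
2. *$M$ is $\eta$-indistinguishable from $X$ for size $s$;*
3. *$\Delta_i(M)\le\Lambda(d_i+2\eta)$ for every $i$.*

*Proof.* Write $\bar d_i=d_i+2\eta$ and $\bar d(J)=\sum_{i\in J}\bar d_i$. Taking $g=0$ in Definition 3 shows that $\bar d_i\ge2\eta$. Put $B=T^{h+2}$.

For $V\colon\Omega\to\mathbb R$, the *heat-bath update* of record $i$ redraws it with probability proportional to $\mu_i\cdot e^V$. It acts on functions by
$$Q_i^V\phi=\frac{P_i(e^V\phi)}{P_i(e^V)}.$$
For a sequence of indices $\sigma=(i_1,\dots,i_\tau)$, let $Q^V_\sigma=Q^V_{i_1}\cdots Q^V_{i_\tau}$.

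We will work with exact real-valued functions and track their cost by *depth*. Convex combinations of predicates of size $s$ have depth $0$. If $g$ and $g'$ have depth at most $p$, the following have depth at most $p+1$, provided their norm is at most $B$:

- $\alpha g+\alpha'g'$, where $|\alpha|,|\alpha'|\le B$;
- $\mathbb E_\sigma Q^g_\sigma g$, where $\sigma$ is a random sequence of expected length at most $B$, whose distribution does not depend on the input.

**Lemma 1.** *For $0<\xi<1$, a function of depth $p$ can be approximated to within $\xi$ at every point by a circuit of size $s\cdot(Bq/\xi)^{O((p+1)^2)}$.*

*Proof.* Suppose that a random circuit has outputs bounded by $2B$, and that its mean is everywhere within $\xi/2$ of the target. By Hoeffding's inequality and a union bound over $\Omega$, some fixed average of $O(mB^2/\xi^2)$ draws is everywhere within $\xi$. This handles depth $0$.

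For the inductive step, take approximations of $g$ and $g'$ with error $\xi'=\xi/(CB^2)$, where $C$ is a large constant. Linear combinations are immediate.

For the second operation, replacing $g$ by its approximation changes each update probability by a factor of at most $e^{2\xi'}$. An update can therefore be sampled to statistical distance $O(\xi')$ using $q$ evaluations. The exact and approximate walks can be coupled to agree except with probability $O(B\xi')$. We stop after $CB^2/\xi$ updates, which by Markov's inequality matters with probability at most $\xi/(CB)$. Evaluating the approximation at the endpoint gives a random circuit with bias at most $\xi/2$, which we average as above.

Each level multiplies the size by $(Bq/\xi)^{O(1)}$ and divides the permitted error by $CB^2$. The bound follows. □

The next lemma says that the decrease of $V$ along its own walk is a normalized test.

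**Lemma 2.** *If all indices of $\sigma$ lie in $J$, then $L_J(V-Q^V_\sigma V)\le0$.*

*Proof.* For $i\in J$ and any $\phi$, the function $Q_i^V\phi$ does not depend on record $i$. Hence $P_i(e^VQ_i^V\phi)=P_i(e^V\phi)$, and the same holds with $P_J$ in place of $P_i$. By Jensen's inequality and repeated use of this identity,
$$P_J\,e^{V-Q^V_\sigma V}\le P_J\left(e^V\,Q^V_\sigma e^{-V}\right)=P_J\left(e^Ve^{-V}\right)=1.\qquad\square$$

For a probability distribution $w$ on a set $I\subseteq[n]$, put
$$H_wV=\sum_{i\in I}w_i\,(L_iV-V).$$

**Lemma 3 (doubling the horizon).** *Let $a$ have depth at most $p$ and norm at most $B/T$, and let $\Lambda_0\ge1$. Suppose that*
$$\mathbb E[g-L_Jg](X)\le\Lambda_0\,\bar d(J)\tag{5}$$
*for all $J\subseteq I$ and all $g$ of depth at most $p+2\ell+1$ and norm at most $T\|a\|$. Then some $V$ within these bounds on depth and norm satisfies*
$$V/T\le a+H_wV+\eta\quad\text{at every point},\tag{6}$$
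$$\mathbb EV(X)/T\ge\mathbb Ea(X)-\ell\Lambda_0\sum_iw_i\bar d_i.\tag{7}$$

*Proof.* Let $T_j=2^{j-\ell}T$. For $j=0,\dots,\ell$ we construct $V_j$ of depth at most $p+2j+1$ and norm at most $T_j\|a\|$, such that
$$V_j/T_j\le a+H_wV_j+\eta.\tag{8}$$
Take $V_0=T_0a$. Since $2^\ell\ge TB$, we have $H_wV_0\ge-2T_0\|a\|\ge-2/T\ge-\eta$, so (8) holds.

Given $V_j$, let $Q=\sum_iw_iQ_i^{V_j}$. Let $\sigma$ consist of $\tau$ independent indices drawn from $w$, where $\tau\in\{0,1,\dots\}$ is geometric with mean $2T_j$. Define
$$W=\mathbb E_\sigma Q_\sigma^{V_j}V_j,\qquad V_{j+1}=V_j+W.$$
The bounds on depth and norm hold.

Conditioning on whether $\tau=0$ gives $(2T_j+1)W=V_j+2T_jQW$, that is,
$$QW-W=\frac{W-V_j}{2T_j}.$$
By Jensen's inequality,
$$L_i(V_j+W)=L_iV_j+\ln Q_i^{V_j}e^W\ge L_iV_j+Q_i^{V_j}W.$$
Averaging over $i$ and using (8), we obtain
$$a+H_wV_{j+1}+\eta\ \ge\ \frac{V_j}{T_j}+QW-W\ =\ \frac{V_j+W}{2T_j}.$$
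This is (8) for $j+1$.

It remains to bound the loss under $X$. Fix $\sigma=(i_1,\dots,i_\tau)$, let $J$ be its set of indices, and put $g=V_j-Q^{V_j}_\sigma V_j$. Lemma 2 gives $L_Jg\le0$. We claim that
$$\mathbb Eg(X)\le\Lambda_0(\bar d_{i_1}+\dots+\bar d_{i_\tau}).$$
If $\tau\le B$, then $g$ has depth at most $p+2j+3\le p+2\ell+1$ and norm at most $2T_j\|a\|\le T\|a\|$, so (5) applies. If $\tau>B$, then $g\le L_Jg+m\le m\le\eta\tau$, which also suffices.

Averaging over $\sigma$ gives $\mathbb E[V_j-W](X)\le2T_j\Lambda_0\sum_iw_i\bar d_i$. Therefore
$$\frac{\mathbb EV_{j+1}(X)}{T_{j+1}}=\frac{\mathbb EV_j(X)}{T_j}-\frac{\mathbb E[V_j-W](X)}{2T_j}\ge\frac{\mathbb EV_j(X)}{T_j}-\Lambda_0\sum_iw_i\bar d_i.$$
The function $V=V_\ell$ satisfies (6) and (7). □

A function satisfying (6) certifies that a good distribution exists, even if that distribution is hard to sample.

**Lemma 4.** *Let $V$ satisfy (6). For $x\in\Omega$, let $\nu_x$ be the distribution on the $I$-fiber of $x$ with density $e^{V-L_IV}$ relative to $\mu$. Then*
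$$V(x)/T\le\mathbb Ea(\nu_x)-\sum_iw_i\Delta_i(\nu_x)+2\eta.$$

*Proof.* For $i\in I$, the conditional density of record $i$ under $\nu_x$ is $e^{V-L_iV}$. Hence $\mathbb E[H_wV](\nu_x)=-\sum_iw_i\Delta_i(\nu_x)$. Also,
$$\mathbb EV(\nu_x)=L_IV(x)+\Delta_I(\nu_x)\ge V(x)-m.$$
Average (6) over $\nu_x$ and use $m/T=\eta$. □

We now establish hypothesis (5) for larger and larger sets. Put
$$p_j=1+((h-j)K+1)(2\ell+3).$$

**Lemma 5.** *Let $0\le j\le h$. If $|J|\le K^j$, and $g$ has depth at most $p_j$ and norm at most $T^{h+2-j}$, then*
$$\mathbb E[g-L_Jg](X)\le(\ell+1)^j\,\bar d(J).$$

*Proof.* Choose $S$ to be the size that Lemma 1 gives for depth $p_0=O(hK\ell)$ and error $\eta$. Since $B/\eta\le2^\ell$, it has the form stated in the theorem. Approximating $g$ changes $g-L_ig$ by at most $2\eta$, so the case $j=0$ follows from unpredictability.

For $j\ge1$, partition $J$ into nonempty blocks $I_1,\dots,I_{K'}$ of size at most $K^{j-1}$, with $K'\le K$. Set $g_0=g$. Given $g_{b-1}$, let $N=|I_b|$ and apply Lemma 3 with
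$$a=g_{b-1}/N,\qquad w\text{ uniform on }I_b,\qquad\Lambda_0=(\ell+1)^{j-1}.$$
Set $g_b=NV/T$.

Each block adds at most $2\ell+3$ to the depth, and $\|g_b\|\le\|g_{b-1}\|$. All functions for which (5) is needed thus have depth at most $p_{j-1}$ and norm at most $T^{h+3-j}$. The induction hypothesis covers them.

By Lemma 4, followed by (2) and (1),
$$g_b(x)\le\mathbb Eg_{b-1}(\nu_x)-\sum_{i\in I_b}\Delta_i(\nu_x)+2N\eta\le L_{I_b}g_{b-1}(x)+2N\eta.$$
Composing these inequalities gives $g_{K'}\le L_Jg+2|J|\eta\le L_Jg+\bar d(J)$ at every point. On the other hand, summing (7) over the blocks, each multiplied by its size, gives
$$\mathbb Eg_{K'}(X)\ge\mathbb Eg(X)-\ell(\ell+1)^{j-1}\bar d(J).$$
The two bounds together prove the lemma. □

We can now construct the model. If $\Lambda\bar d_i>m$ for all $i$, take $M=X$. Otherwise, let $\mathcal M$ be the set of distributions with the same output marginal as $X$. For $M\in\mathcal M$, a function $A$ of depth $0$, and a distribution $w$ on $[n]$, define
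$$F(M;A,w)=T\big(\mathbb EA(X)-\mathbb EA(M)\big)+\sum_iw_i\big(\Delta_i(M)-\Lambda\bar d_i\big).$$

Fix $A$ and $w$. Apply Lemma 3 with $I=[n]$, $a=TA$ and $\Lambda_0=(\ell+1)^h$. Its hypothesis is Lemma 5 for $j=h$. Let $M\in\mathcal M$ be the mixture of the distributions $\nu_x$ over $x\sim X$. Lemma 4, convexity of $\Delta_i$, and (7) give
$$\mathbb Ea(M)-\sum_iw_i\Delta_i(M)\ge\frac{\mathbb EV(X)}T-2\eta\ge\mathbb Ea(X)-\Lambda\sum_iw_i\bar d_i.$$
That is, $F(M;A,w)\le0$.

The function $F$ is continuous, convex in $M$, and affine in $(A,w)$, and both domains are compact and convex. By the minimax theorem, a single $M\in\mathcal M$ has $F(M;A,w)\le0$ for all $(A,w)$.

Taking $A$ constant and $w$ concentrated on $i$ proves item 3. Taking $w$ concentrated on an index with $\Lambda\bar d_i\le m$ gives $X(A)-M(A)\le m/T=\eta$ for every predicate of size $s$. These predicates are closed under negation, which proves item 2. □

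### 3.3 Dense sets and local pseudodensity ⇒ global density

Theorem 2 bounds leakage on average. For pseudodense distributions we can also obtain a model with a pointwise density bound.

**Theorem 3.** *Let $0<\beta\le1/2$, $\eta=\beta/(6n)$, $\delta\le\eta^2/(24m)$ and $s\ge m$. Let $K\ge2$, and define $h,\ell,\Lambda$ by (4). There is $S'=s^{O(1)}(2^\ell q)^{O((hK\ell)^2)}$ such that the following hold whenever $X$ is locally $(e^\epsilon,\delta)$-pseudodense for size $S'$.*

**Claim I.** *For size $s$, $X$ is $\beta$-indistinguishable from some $M$ that has the same output marginal and satisfies $\Delta_i(M)\le6\Lambda(\epsilon^2+\eta)$ for every $i$.*

**Claim II.** *For size $s$, $X$ is $3\beta$-indistinguishable from some $M'$ that is $e^k$-dense in $X^{[n]}$, where*
$$k=\Lambda(18\epsilon^2n+3)+3\ln(1/\beta)+5.$$

*Proof.* If $\epsilon^2>m$, then $X$ itself serves as both models, so assume $\epsilon^2\le m$. Let $S$ be the size required by Theorem 2 to fool circuits of size $s\cdot(m/\beta)^C$, for a large constant $C$. Take $S'$ to be a sufficiently large polynomial in $S,q,m,1/\eta$.

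We need a weighted form of the statement that pseudodensity implies unpredictability.

**Lemma 6.** *Let $G$ be a predicate and $g$ a real-valued function, both of size $S$. For $J\subseteq[n]$ and $i\in[n]$, put $u=(P_JG)^{1/2}$ and $\bar u=(P_iu^2)^{1/2}=(P_{J\cup\{i\}}G)^{1/2}$. Then*
$$\mathbb E[u\cdot(g-L_ig)](X)\le6\epsilon^2\,\mathbb Eu(X)+4\,\mathbb E[\bar u-u](X)+4\eta.$$

*Proof.* With $\hat g$ as in (3), put
$$\phi=u\cdot(\hat g-6\epsilon^2-\eta)-4(\bar u-u).$$
It suffices to show that $\mathbb E\phi(X)\le3\eta$.

Fix an $i$-fiber and write $P=P_i$. Call $\rho$ *admissible* if $e^{-\epsilon}\le\rho\le e^\epsilon$ and $P\rho=1$. We first show that
$$P(\rho\phi)\le0\quad\text{for every admissible }\rho.\tag{9}$$
By convexity, $P\rho^4$ is at most its value for a variable of mean one supported on $\{e^{-\epsilon},e^\epsilon\}$. As in [20], the inequality $\tanh y\le y$ then gives
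$$\ln P\rho^4\le\ln\frac{\cosh(7\epsilon/2)}{\cosh(\epsilon/2)}\le6\epsilon^2.$$

Let $z=P(\rho u)$. If $z=0$, then $\phi$ vanishes on the fiber. Otherwise put $\pi=\rho u/z$ and $\Delta=P(\pi\ln\pi)$. Applying the variational inequality to $4\ln\rho$ in the first term below, and Jensen's inequality to the second, we get
$$\Delta=2P(\pi\ln\rho)+P\Big(\pi\ln\frac u{\rho z}\Big)\le\frac{\Delta+6\epsilon^2}2+2\ln\frac{\bar u}z.$$
So $\Delta\le6\epsilon^2+4(\bar u/z-1)$. The variational inequality also gives $P(\pi\hat g)\le\Delta+\eta$. Multiplying by $z$,
$$P(\rho u\hat g)\le z(6\epsilon^2+\eta)+4(\bar u-z),$$
which is (9).

We now transfer (9) to $X$, using the extremal density from the proof of [1, Theorem 2]. The functions $u$ and $\bar u$ can be approximated by sampling, with the samples fixed as in Lemma 1. Hence a circuit of size $\mathrm{poly}(S,q,m,1/\eta)$ computes some $\psi$ with $\|\psi-\phi\|\le\eta$. We have $\|\psi\|\le T+6m+5\le6T$.

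On each fiber, choose a value $\theta$ of $\psi$ such that
$$\mu_i(\psi>\theta)\le\frac1{1+e^\epsilon}\le\mu_i(\psi\ge\theta).$$
It can be computed from the $q$ values of $\psi$ on the fiber. There is an admissible $\rho$ equal to $e^\epsilon$ where $\psi>\theta$ and to $e^{-\epsilon}$ where $\psi<\theta$.

Write $\psi=\theta+(\psi-\theta)_+-(\theta-\psi)_+$. Both positive parts are at most $12T$. Applying the two directions of pseudodensity to their level sets gives
$$
\begin{aligned}
\mathbb E\psi(X)&\le\mathbb E\big[\theta+e^\epsilon P(\psi-\theta)_+-e^{-\epsilon}P(\theta-\psi)_+\big](X)+24T\delta\\
&=\mathbb E[P(\rho\psi)](X)+24T\delta\ \le\ 2\eta.
\end{aligned}
$$
The last step uses (9) and the bound on $\delta$. Thus $\mathbb E\phi(X)\le3\eta$. □

**Claim I.** Taking $G\equiv1$ in Lemma 6 shows that every record is $(S,6\epsilon^2+4\eta)$-unpredictable. Apply Theorem 2.

**Claim II.** Let $Y=X^{[n]}$, and suppose that no such $M'$ exists. We begin with the usual minimax argument [18]. Some convex combination of predicates of size $s$ has mean under $X$ more than $3\beta$ above its mean under every $e^k$-dense distribution. Approximate it everywhere to within $\beta$ by an average $A$ of $O(m/\beta^2)$ predicates.

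Choose $\theta$ with $Y(A>\theta)<e^{-k}\le Y(A\ge\theta)$. Conditioning $Y$ on $A\ge\theta$ gives an $e^k$-dense distribution, so $\mathbb EA(X)>\theta+\beta$. The predicate $G=[A>\theta]$ therefore satisfies
$$X(G)>\beta,\qquad Y(G)<e^{-k}.$$

Conditioning $X$ on $G$ could make the records too predictable, so we reweight more gently. Choose $J$ to maximize $\mathbb E(P_JG)^{1/2}(X)$, and let $u=(P_JG)^{1/2}$. The choice $J=\emptyset$ shows that $\mathbb Eu(X)\ge\beta$. Let $X_u$ have density $u/\mathbb Eu(X)$ relative to $X$.

By maximality, $\mathbb E[\bar u-u](X)\le0$ for every $i$. Lemma 6 then shows that every record is $(S,6\epsilon^2+4\eta/\beta)$-unpredictable in $X_u$. Theorem 2 and (2) give a model $M$ of $X_u$ with
$$\mathrm{KL}(M\,\|\,M^{[n]})\le n\Lambda(6\epsilon^2+4\eta/\beta+2\eta)\le\Lambda(6\epsilon^2n+1).\tag{10}$$

By sampling, some predicate $G'$ of size $s\cdot(m/\beta)^C$ accepts whenever $u\ge\beta/2$ and rejects whenever $u<\beta/4$. We have $X_u(u<\beta/2)\le1/2$, so $M(G')\ge1/2-\eta\ge1/3$.

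The output marginal of $M$ is that of $X_u$, so $M^{[n]}$ is $(1/\beta)$-dense in $Y$. Since $\mathbb Eu^2(Y)=Y(G)$, Markov's inequality gives $M^{[n]}(G')\le16e^{-k}/\beta^3$.

For any event $E$, the data-processing inequality implies
$$\mathrm{KL}(M\,\|\,M^{[n]})\ge M(E)\ln\frac1{M^{[n]}(E)}-\ln2.\tag{11}$$
For $E=G'$, the right side is at least $\Lambda(6\epsilon^2n+1)+(5-\ln128)/3$. This contradicts (10), since $\ln128<5$. □

## 4 Privacy-preserving computation on independent records

We now return to mechanisms. Let $n$ and $m$ be bounded by polynomials in $\kappa$, and let $\mu$ be a product distribution as in Section 2. The mechanism need not be efficient.

**Theorem 4.** *Let $X=(D,f_\kappa(D))$ with $D\sim\mu$. Assume one of the following.*

- **(a)** *For a constant $c>0$, $f$ is $\epsilon$-IND-CDP against size $2^{\kappa^c}$, and $\log_2q\le\kappa^{c/4}$. Put $\Lambda^*=(\log\kappa)^C$.*
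- **(b)** *$f$ is $\epsilon$-IND-CDP against size $2^{(\log\kappa)^C}$, and $\log q$ is polylogarithmic in $\kappa$. Put $\Lambda^*=\kappa^\gamma$, where $\gamma>0$ is any constant.*

*Here $C$ is a sufficiently large constant depending only on $c$ or $\gamma$ and on the bounds for $n,m,q$. Then $X$ is computationally indistinguishable from each of the following:*

1. *a distribution $M$ with the same output marginal and with $\Delta_i(M)\le\Lambda^*\epsilon^2+\mathrm{negl}(\kappa)$ for every $i$;*
2. *a distribution $M'$ that is $e^k$-dense in the product of the two marginals of $X$, where $k=\Lambda^*(\epsilon^2n+1)$.*

*Proof.* Let $D'$ be $D$ with record $i$ redrawn. The pair $(D,D')$ is exchangeable, so $X^i$ has the distribution of $(D,f_\kappa(D'))$. Fix $D$ and $D'$, apply Definition 1 in both directions to $A(D,\cdot)$, and average. This shows that $X$ is locally $(e^\epsilon,\delta)$-pseudodense, with $\delta$ negligible.

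Apply Theorem 3 with $s=\kappa^{\log\kappa}$ and
$$\beta=\max\{\kappa^{-\log\kappa},\,30n\sqrt{m\delta}\}.$$
Then $\beta$ is negligible, $\delta\le\eta^2/(24m)$, and $\log T=O(\log^2\kappa)$.

In case (a), take $K=\lceil\kappa^{c/4}\rceil$. Then $h=O(1)$, so $\Lambda$ is polylogarithmic. Moreover, $\log_2S'\le\kappa^{3c/4}\,\mathrm{polylog}\,\kappa\le\kappa^c$ for large $\kappa$.

In case (b), take $K=\lceil(\log\kappa)^{C'}\rceil$. For large $\kappa$ we have $\ell+1\le\log^4\kappa$, and hence $\Lambda\le n^{4/C'}\log^8\kappa$. This is at most $\kappa^{\gamma/2}$ for a suitable constant $C'$. Moreover, $\log S'$ is polylogarithmic.

In both cases $\Lambda\eta$ is negligible, and $\Lambda^*$ absorbs the constant factors and the term $3\ln(1/\beta)$. □

By (2), the one model $M$ also bounds the leakage of every group $J$, however large, by $|J|\Lambda^*\epsilon^2+\mathrm{negl}(\kappa)$. The theorem applies as well to an adversary's view of an interactive protocol, provided that view satisfies Definition 1 for the stated size.

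**Tests chosen after seeing the output.** Let $G(D,r)$ indicate that a test selected using the output $r$ rejects the null hypothesis $\mu$ on $D$. No bound on the sensitivity of $G$ is needed.

**Corollary 1.** *Under the hypotheses of Theorem 4, let $G$ have polynomial size and satisfy $\Pr_{D\sim\mu}[G(D,r)=1]\le\alpha$ for every $r$. Then*
$$\Pr[G(D,f_\kappa(D))=1]\le e^{\Lambda^*(\epsilon^2n+1)}\,\alpha+\mathrm{negl}(\kappa).$$

*Proof.* The product of the marginals gives $G$ probability at most $\alpha$. Hence $M'(G)\le e^k\alpha$, and $X(G)$ differs from $M'(G)$ negligibly. □

Reading $G$ as an efficient utility function gives a packing bound under the same hypotheses. If each answer is useful on at most a $\frac12e^{-k}$ fraction of databases under $\mu$, then no such mechanism is useful with probability $2/3$.

**Enclosing the database.** Ghazi et al. [10, Question 4] ask whether an IND-CDP mechanism on $\{0,1\}^n$ can output a circuit that accepts its input and nothing far from it. They ask this for constant $\epsilon$ and polynomial security, and we do not settle that case. We do exclude inverse-polynomial $\epsilon$ under quasi-polynomial security, whatever cryptography is used.

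**Corollary 2.** *Let $n=\kappa$ and $\Sigma=\{0,1\}$, and let $f$ satisfy (a) or (b). Suppose that for uniform $D$, with probability at least $2/3$, the output is a circuit that accepts $D$ and rejects every string at distance more than $n/4$ from $D$. Then $\epsilon^2=\Omega(1/\Lambda^*)$.*

*Proof.* Call a circuit *light* if it accepts at most an $e^{-n/8}$ fraction of strings. By Hoeffding's inequality, the output is light with probability at least $2/3$. The same holds in $M$, which has the same output marginal. By indistinguishability, the output accepts the database in $M$ with probability at least $2/3-\mathrm{negl}(\kappa)$.

Both events therefore occur together with probability at least $1/4$ in $M$, and with probability at most $e^{-n/8}$ in $M^{[n]}$. By (11) and (2),
$$n/32-\ln2\le n\Lambda^*\epsilon^2+\mathrm{negl}(\kappa).\qquad\square$$

We do not know whether the loss $\Lambda$ can be made constant, or whether polynomial security suffices.
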